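# A short proof of the long term optimality of ideal dynamic forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forecasters are usually ranked by the time average of a proper score. Modeste, Dombry and Fougères justified this practice without stationarity. Under a growth condition on conditional variances, the ideal forecast almost surely has the best long term average score, and another forecast matches it exactly when their average divergence tends to zero. Their proof rests on the strong law of large numbers for martingales.

This note gives a direct proof, made of one truncation and one application of the Cauchy–Schwarz inequality. It calls on no law of large numbers, martingale convergence theorem, maximal inequality, Kronecker lemma or subsequence argument. We also show that a measurability assumption, used in the original proof but absent from the original statement, cannot simply be dropped.

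**Keywords:** dynamic probabilistic forecast; proper scoring rule; strong law of large numbers.

## 1 Introduction

A proper scoring rule rewards the correct predictive distribution in expectation (Gneiting and Raftery, 2007; Holzmann and Eulert, 2014). In applications, however, one sees a single trajectory, often dependent and non-stationary, and computes a time average. Martingale theory is the usual bridge between the two. It is used by Lai et al. (2011) to prove consistency of average score differences, and by Choe and Ramdas (2023) to build confidence sequences for them. Theorem 1 of Modeste, Dombry and Fougères (hereafter MDF), the subject of this note, covers general proper scores and any lead time.

Both Lai et al. (2011) and MDF obtain almost sure convergence by quoting the martingale strong law, and this is where the difficulty lies. Its standard proof (Williams, 1991, Section 12.14) builds a reweighted martingale and bounds its quadratic variation. It then applies the martingale convergence theorem, which needs an upcrossing or maximal inequality, and removes the weights with Kronecker's lemma.

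More elementary strong laws are known under other assumptions. Rajchman (1932) treats uncorrelated variables by proving convergence along the squares and then controlling the gaps. Abdesselam (2018) treats weakly correlated variables by a dyadic decomposition. Both assume bounded variances, whereas in MDF the variances may be infinite. The short proofs of Curien (2022) and Diskin and Kireeva (2026) concern i.i.d. variables.

We keep the telescoping decomposition of MDF and replace the martingale strong law by one observation. If $Z_n=z_1+\dots+z_n$, then
$$Z_n^2\le 2\sum_{i=1}^n|z_iZ_i|.$$
The right-hand side is nondecreasing and, in our setting, has mean of order at most $n^{7/4}$. It is therefore $o(n^2)$ almost surely.

The ingredients are classical. The inequality is a discrete form of the Sobolev-type bound that Gallagher (1967) combined with Cauchy–Schwarz to prove the large sieve. The use of monotonicity in strong laws is familiar from Etemadi (1981). Our truncation is a variant of the usual stopping of a martingale according to its conditional variance. The contribution is the short proof obtained by combining them.

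Section 2 sets the framework and Section 3 states the theorem. Section 4 discusses the measurability assumption. The proofs are in Section 5.

## 2 Dynamic probabilistic forecasts

Let $\mathcal Y$ be a Polish space. Write $\mathcal P(\mathcal Y)$ for its set of Borel probability measures, with the σ-field generated by the evaluation maps.

**Model 1.** A probability space $(\Omega,\mathcal F,\mathbb P)$ carries:

- a filtration $(\mathcal F_n)_{n\in\mathbb N}$, the information;
- $\mathcal Y$-valued random variables $(Y_n)_{n\in\mathbb N}$, the outcomes;
- an adapted $\mathcal P(\mathcal Y)$-valued sequence $(F_n)_{n\in\mathbb N}$, the forecasts.

This includes Model 1 of MDF, in which outcomes and information both derive from an underlying process. A lead time $T\ge1$ is fixed, and $F_n$ is a forecast of $Y_{n+T}$.

**Definition 1.** *The ideal forecast $F^*_{n,T}$ is the conditional distribution of $Y_{n+T}$ given $\mathcal F_n$.*

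## 3 Scoring rules for dynamic forecasts

### 3.1 Background

A scoring rule on a class $\mathcal L\subset\mathcal P(\mathcal Y)$ is a measurable map $S\colon\mathcal L\times\mathcal Y\to\mathbb R$. All forecasts, including the ideal one, take values in $\mathcal L$.

**Definition 2.** *The rule $S$ is proper if the expected scores $\overline S(F,G)=\int S(F,y)\,\mathrm dG(y)$ are well defined and satisfy $\overline S(F,G)\ge\overline S(G,G)$ for all $F,G\in\mathcal L$. Its divergence is*
$$\mathbf{div}_S(F,G)=\overline S(F,G)-\overline S(G,G)\ge0.$$

Set
$$\Delta_i=S(F_i,Y_{i+T})-S(F^*_{i,T},Y_{i+T}),\qquad D_i=\mathbf{div}_S(F_i,F^*_{i,T}).$$
The two expected scores in $D_i$ are understood to be a.s. finite, as they must be for the theorem and its hypothesis to make sense. Given $\mathcal F_i$, both forecasts are fixed and $Y_{i+T}$ has distribution $F^*_{i,T}$. Hence $\mathbb E[|\Delta_i|\mid\mathcal F_i]<\infty$ a.s., and
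$$\mathbb E[\Delta_i\mid\mathcal F_i]=\int\big(S(F_i,y)-S(F^*_{i,T},y)\big)\,\mathrm dF^*_{i,T}(y)=D_i\ge0, \tag{1}$$
as observed by Holzmann and Eulert (2014).

We do not assume that $\Delta_i$ is integrable. For $j\ge i$, the variable $\mathbb E[\Delta_i\mid\mathcal F_j]$ is defined, with its usual properties, on each of the $\mathcal F_i$-measurable events $\{\mathbb E[|\Delta_i|\mid\mathcal F_i]\le m\}$, $m\in\mathbb N$. These events cover $\Omega$ up to a null set.

### 3.2 Asymptotic optimality of the ideal forecast

For $1\le k\le T$, put
$$\delta_i^k=\mathbb E[\Delta_i\mid\mathcal F_{i+T+1-k}]-\mathbb E[\Delta_i\mid\mathcal F_{i+T-k}].$$

**Theorem 1** (MDF). *In Model 1, let $S$ be a proper scoring rule such that, for $k=1,\dots,T$,*
$$\sum_{i=1}^n\mathbb E\big[(\delta_i^k)^2\mid\mathcal F_{i+T-k}\big]=O(n)\quad\text{a.s.}, \tag{2}$$
*with a constant that may depend on $\omega$. Then*
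$$\frac1n\sum_{i=1}^n\big(\mathbb E[\Delta_i\mid\mathcal F_{i+T}]-D_i\big)\to0\quad\text{a.s.} \tag{3}$$
*In particular, if each $\Delta_i$ is $\mathcal F_{i+T}$-measurable, then*
$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\Delta_i\ge0\quad\text{a.s.}, \tag{4}$$
*and*
$$\frac1n\sum_{i=1}^n\Delta_i\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad\frac1n\sum_{i=1}^nD_i\to0\ \text{ a.s.} \tag{5}$$

Condition (2) is condition (6) of MDF, and (4) and (5) are their two conclusions. No forecast beats the ideal one in the long run, and a tie amounts to a vanishing average divergence.

**Remark 1.** The measurability of $\Delta_i$ holds whenever $(Y_n)$ is adapted, that is, whenever outcomes are observed as they occur. MDF use it explicitly in their proof (their Section 5.2), although it is not among their stated hypotheses. Example 1 below shows that (4) and (5) can fail without it. Statement (3) holds under their hypotheses exactly as printed.

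## 4 The case of unobserved outcomes

**Example 1.** Let $\mathcal Y=\{0,1\}$, let every $\mathcal F_n$ be trivial, and let $Y_n=B$ for all $n$, where $B$ is a single Bernoulli$(1/2)$ variable. This fits the model of MDF with $U_n=B$.

Take the zero-one score $S(F,y)=\mathbf 1_{\{y\ne a(F)\}}$, where $a(F)=1$ if $F(\{1\})>1/2$ and $a(F)=0$ otherwise. It is proper because $a(G)$ is a mode of $G$. Let $F_n$ be the point mass at $1$. The ideal forecast is Bernoulli$(1/2)$, so
$$\Delta_i=1-2B,\qquad D_i=0,\qquad\delta_i^k=0.$$
Condition (2) holds, but the average of the $\Delta_i$ equals $1-2B\in\{-1,1\}$ for every $n$. Both (4) and (5) fail. Strict propriety does not restore (4): with the continuous ranked probability score, the same forecasts give $\Delta_i=3/4-B$.

The error in this example is hidden from the forecaster and persists forever. When the hidden errors are weakly correlated, our argument still applies.

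**Corollary 1.** *Assume (2). Suppose that the variables $r_i=\Delta_i-\mathbb E[\Delta_i\mid\mathcal F_{i+T}]$ are square integrable and that, for some constant $C>0$,*
$$\sum_{i,j=1}^n|\mathbb E[r_ir_j]|\le Cn,\qquad n\ge1.$$
*Then (4) and (5) hold.*

## 5 Proofs

### 5.1 Proofs for Section 3

**Lemma 1.** *Let $z_1,z_2,\dots$ be real random variables with partial sums $Z_n$. If $\sum_{i=1}^n\mathbb E[z_i^2]\le n^{5/4}$ and $\mathbb E[Z_n^2]\le n^{5/4}$ for all $n$, then $Z_n/n\to0$ a.s.*

*Proof.* Let $R_n=\sum_{i=1}^n|z_iZ_i|$. By the Cauchy–Schwarz inequality,
$$\mathbb E[R_n]\le\Big(\sum_{i=1}^n\mathbb E[z_i^2]\Big)^{1/2}\Big(\sum_{i=1}^n\mathbb E[Z_i^2]\Big)^{1/2}\le\big(n^{5/4}\,n^{9/4}\big)^{1/2}=n^{7/4}.$$
So $\sum_jR_j/j^3$ has finite expectation and is a.s. finite.

Summing $Z_i^2-Z_{i-1}^2=2z_iZ_i-z_i^2$, with $Z_0=0$, gives $Z_n^2\le2R_n$. Since $(R_n)$ is nondecreasing and $\sum_{j\ge n}j^{-3}\ge1/(2n^2)$,
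$$\frac{Z_n^2}{n^2}\le\frac{2R_n}{n^2}\le4\sum_{j\ge n}\frac{R_j}{j^3}\to0\quad\text{a.s.}\qquad\square$$

*Proof of Theorem 1.* By (1) and telescoping,
$$\mathbb E[\Delta_i\mid\mathcal F_{i+T}]-D_i=\sum_{k=1}^T\delta_i^k.$$
For (3), it is thus enough to fix $k$ and show that $n^{-1}\sum_{i=1}^n\delta_i^k\to0$ a.s.

Write $\mathcal H_i=\mathcal F_{i+T-k}$, so that $\delta_i^k$ is $\mathcal H_{i+1}$-measurable and $\mathbb E[\delta_i^k\mid\mathcal H_i]=0$. Define
$$v_i=\mathbb E[(\delta_i^k)^2\mid\mathcal H_i],\qquad A_i=\{v_1+\dots+v_i\le i^{5/4}\}\in\mathcal H_i,\qquad z_i=\delta_i^k\mathbf 1_{A_i}.$$
If $m$ is the last index $i\le n$ for which $A_i$ occurs (with $m=0$ if there is none), then
$$\sum_{i=1}^nv_i\mathbf 1_{A_i}\le v_1+\dots+v_m\le n^{5/4}.$$
Taking expectations gives $\sum_{i=1}^n\mathbb E[z_i^2]\le n^{5/4}$.

The $z_i$ are orthogonal, because $\mathbb E[z_i\mid\mathcal H_i]=0$ and $z_1,\dots,z_{i-1}$ are $\mathcal H_i$-measurable. Hence $\mathbb E[Z_n^2]\le n^{5/4}$ as well, and Lemma 1 gives $Z_n/n\to0$ a.s. By (2), almost surely $A_i$ occurs for all large $i$, so $z_i=\delta_i^k$ for all but finitely many $i$. This proves (3).

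If each $\Delta_i$ is $\mathcal F_{i+T}$-measurable, (3) reads
$$\frac1n\sum_{i=1}^n\Delta_i=\frac1n\sum_{i=1}^nD_i+o(1)\quad\text{a.s.}$$
This gives (5), and also (4) since $D_i\ge0$. $\square$

### 5.2 Proof for Section 4

*Proof of Corollary 1.* Lemma 1 applies to $z_i=r_i/\sqrt C$, so $n^{-1}\sum_{i=1}^nr_i\to0$ a.s. Adding this to (3) yields $n^{-1}\sum_{i=1}^n(\Delta_i-D_i)\to0$ a.s., and (4) and (5) follow as above. $\square$

## References

Abdesselam, A. (2018). The weakly dependent strong law of large numbers revisited. arXiv:1801.09265.

Choe, Y. J. and Ramdas, A. (2023). Comparing sequential forecasters. arXiv:2110.00115.

Curien, N. (2022). Yet another proof of the strong law of large numbers. *American Mathematical Monthly*, 129(10):972–974.

Diskin, S. and Kireeva, A. (2026). On shared responsibility, fish, and the strong law of large numbers. arXiv:2611.15294.

Etemadi, N. (1981). An elementary proof of the strong law of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 55:119–122.

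Gallagher, P. X. (1967). The large sieve. *Mathematika*, 14:14–20.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378.

Holzmann, H. and Eulert, M. (2014). The role of the information set for forecasting – with applications to risk management. *The Annals of Applied Statistics*, 8(1):595–621.

Lai, T. L., Gross, S. T., and Shen, D. B. (2011). Evaluating probability forecasts. *The Annals of Statistics*, 39(5):2356–2382.

Modeste, T., Dombry, C., and Fougères, A.-L. Modeling and scoring dynamic probabilistic forecasts. Preprint.

Rajchman, A. (1932). Zaostrzone prawo wielkich liczb. *Mathesis Polska*, 6:145–161.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.
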